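# Uniform Finiteness of a Quadratic Penalty Algorithm for Linear Programming

Claude

*Autonomous unpublished manuscript*

*Abstract:* Pınar's quadratic penalty algorithm for linear programming is finite. We ask whether its iteration count, in exact arithmetic, is bounded by a function of the problem size alone. For solvable programs with $n$ variables and a generic cost vector we prove the bound $2^{O(n^3)}$. The same bound holds for all solvable programs after two small changes in the treatment of singular systems. Without changes there is no such bound: on one fixed $14\times24$ program, suitable starting points force $\Omega(\log\log(1/t))$ Newton steps along a sequence of penalty parameters $t\to0$. We also show that Newton's method with exact line search minimizes a strongly convex quadratic plus $n$ squared hinge terms in a number of steps polynomial in $n$, independently of the data, when the number of unknowns is fixed.

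*Key Words:* Quadratic Penalty Functions. Newton's Method. Exact Line Search. Uniform Finiteness. Degeneracy.

## 1 Introduction

Let the linear program

$$[\mathrm P]\qquad \text{minimize } c^Tx\quad\text{subject to}\quad Ax=b,\quad x\ge0$$

have $n$ variables and a finite optimal value. The algorithm of Pınar [11] minimizes

$$F(x,t)=tc^Tx+\tfrac12\|Ax-b\|^2+\tfrac12\|\min(x,0)\|^2$$

for a decreasing sequence of values $t>0$. Each minimization uses the Newton method of Madsen and Nielsen [9], with exact line search. If the Newton system is singular and consistent, its minimum norm solution is used. Theorem 8 of [11] states that the algorithm is finite.

We ask whether it is *uniformly* finite: is the number of iterations bounded in terms of $n$ alone?

For the simplex method with an anticycling rule, or the active set method of [7], such a bound follows by counting bases or subproblems. Here the line search may stop short of the minimizer of the current quadratic piece, and the same piece may be entered again. Finite termination of Newton methods of this kind is proved in [2, 5, 6, 8, 9, 10]. These proofs rely on the iterates eventually entering a neighbourhood that depends on the data. Quantitative analyses such as [4] also involve constants that depend on the data. We know of no earlier bound in terms of size alone, even in the strongly convex case.

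The answer depends on how singular systems are treated. If the point at which a Newton step aims depends only on the active set, there is a singly exponential bound (Theorem 1). This covers the unchanged algorithm when $c$ is generic, and a slightly changed algorithm for every $c$ (Theorem 3). With the minimum norm step, a fixed matrix and rational data of bit length $L$, one minimization takes $O(\log L)$ steps (Theorem 2). This order is attained (Theorem 4), so the unchanged algorithm is not uniformly finite.

The main step is Lemma 3, which separates the iterates of a slow stretch by a small arrangement of hyperplanes. It is combined with a count of scales, an idea used for other algorithms by Radzik [12] and by Vavasis and Ye [13]. Arithmetic is exact throughout. Outside section 5, the constants in $O(\cdot)$ are absolute.

## 2 The Modified Newton Method

We study the more general function

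$$G(x)=q^Tx+\tfrac12\|Ax-b\|^2+\tfrac12\|\max(Bx-f,0)\|^2,$$

where $B$ has $n$ rows and rank $r\ge1$. We assume that $G$ is bounded below. The function $F(\cdot,t)$ is the case $q=tc$, $B=-I$, $f=0$, and it has a minimizer by [11, Theorem 1].

### 2.1 The Iteration

Let $z(x)=(Ax-b,\;Bx-f)$. An index $i$ refers to the second block, and vectors in $\mathbb R^n$ are regarded as having first block zero. Write $z^-\in\mathbb R^n$ for the vector with entries $\max(-z_i,0)$. The *slack* and the *violation* at $x$ are

$$s(x)=z(x)^-,\qquad u(x)=z(x)+s(x).$$

Thus $G(x)=q^Tx+\frac12\|u(x)\|^2$.

The active set is $S(x)=\{i: z_i(x)\ge0\}$. Let $N$ be the number of distinct active sets. Since $H$ hyperplanes in dimension $r$ produce at most $(2H+1)^r$ sign vectors,

$$N\le\min\{2^n,(2n+1)^r\}.$$

Let $\Theta_S$ be the diagonal indicator matrix of $S$, and put

$$Q_S(x)=q^Tx+\tfrac12\|Ax-b\|^2+\tfrac12\|\Theta_S(Bx-f)\|^2 .$$

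Its Hessian is $C_S=A^TA+B^T\Theta_SB$. Call $S$ *consistent* if $Q_S$ has a minimizer $p$. In that case

$$v_S=Q_S(p),\qquad w_S=(Ap-b,\;\Theta_S(Bp-f))$$

do not depend on the choice of $p$.

At a nonoptimal point $x_k$ with active set $S_k$, a direction $h$ is chosen as follows.

- *Newton step.* If $S_k$ is consistent, $h=p_k-x_k$, where the *Newton point* $p_k$ minimizes $Q_{S_k}$.
- *Null step.* Otherwise $h$ is the projection of $-G'(x_k)$ on the null space of $C_{S_k}$. This equals the projection of $-q$, so it depends only on $S_k$.

Then $x_{k+1}$ is any minimizer of $G$ on the ray from $x_k$ along $h$. The method stops at a minimizer of $G$. The stopping test of [11] adds at most one iteration.

The *minimum norm rule* of [11] takes the $p_k$ nearest to $x_k$. We call a rule *memoryless* if $p_k=p_{S_k}$ depends only on $S_k$. Taking the $p_k$ nearest to the origin is one example. If $C_S$ is nonsingular for every consistent $S$, there is only one rule, and it is memoryless.

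### 2.2 A Single Step

Write $G_k,u_k,s_k$ for the values at $x_k$, and let $\Delta_k=G_k-G_{k+1}>0$. For a Newton step put

$$v_k=v_{S_k},\quad w_k=w_{S_k},\quad \delta_k=\|u_k-w_k\|,\quad \alpha_k=\min\{1,\text{step length}\},\quad \hat x_k=x_k+\alpha_kh.$$

For a null step put $\alpha_k=0$ and $\hat x_k=x_{k+1}$, and read terms with the factor $\alpha_k$ as zero.

In both cases let $\beta_k=1-\alpha_k$ and $\dot z=(Ah,Bh)$. Let $\nu_k\in\mathbb R^n$ be the part of $u(\hat x_k)$ indexed outside $S_k$, and put

$$\sigma_k=s_k+\nu_k .$$

This vector is nonnegative and vanishes on $S_k$.

**Lemma 1:** *For every consistent $S$, every $x$ and every step $k$,*

$$G(x)=v_S+\tfrac12\|u(x)-w_S\|^2+w_S^Ts(x),\tag{1}$$

$$\Delta_k=\tfrac12\|u_{k+1}-u_k\|^2+u_{k+1}^Ts_k.\tag{2}$$

*For a Newton step $l$ we have $G_l-v_l=\frac12\delta_l^2>0$ and $\|w_l^-\|\le\delta_l$. If also $Y\ge\max\{\|u_j-u_l\|,\|\nu_j\|\}$, then*

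$$-w_l^T\sigma_j\le G_l-G_j+2\delta_lY+\tfrac12Y^2.\tag{3}$$

*Proof:* Stationarity of $Q_S$ says that $q^Tx+w_S^Tz(x)$ is constant. Its value is $v_S+\frac12\|w_S\|^2$. Substituting $z=u-s$ gives (1). The same substitution in the line search condition

$$q^T(x_k-x_{k+1})+u_{k+1}^T\bigl(z(x_k)-z(x_{k+1})\bigr)=0$$

gives (2).

Since $w_l^Ts_l=0$, (1) gives $G_l-v_l=\frac12\delta_l^2$. This is positive because $x_l$ is not optimal. The second block of $u_l$ is nonnegative, so $\|w_l^-\|\le\delta_l$. Finally, (1) gives $-w_l^Ts_j\le v_l+\frac12(\delta_l+Y)^2-G_j$, while $-w_l^T\nu_j\le\delta_lY$. Adding these proves (3). ■

A null step has $u_{k+1}=u_k+\nu_k$ and keeps all active indices. By (2), $\nu_k\ne0$. Hence at most $n$ null steps occur consecutively.

**Lemma 2:** *Omit the subscript $k$ where no confusion arises. For a Newton step put $E=\beta\delta+\alpha\|w^-\|\le\delta$. Then:*

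*(a) $\nu^T\dot z\le\delta E$. If $\nu_i>0$, then $\nu_i=\alpha z_i(p)-\beta s_i$, $\dot z_i=z_i(p)+s_i$ and $\sigma_i=\alpha\dot z_i$.*

*(b) $\frac13\alpha\delta^2\le\Delta\le\alpha\delta^2$.*

*(c) $2(G_{k+1}-v)\le\min\{\delta E,\ \beta^2\delta^2+\|\nu\|^2\}$.*

*(d) If $\beta>0$, then $\nu^T\dot z\ge\beta\delta^2$, $\nu^T\sigma\ge\beta\Delta$ and $2(G_{k+1}-v)\le\|u_{k+1}-w\|^2$.*

*Every step with $\beta>0$, null steps included, satisfies*

$$u_{k+1}\ge\beta u_k+\alpha w+\nu,\qquad \|u_{k+1}-u_k-\nu\|\le\alpha\delta.\tag{4}$$

*Proof:* For null steps (4) is clear. For a Newton step let $\mu=\Theta_{S_k}s(\hat x)$. Then

$$u(\hat x)=\beta u_k+\alpha w+\mu+\nu,\qquad 0\le\mu\le\alpha w^-,\qquad \mu^T(u_k-w)\ge0 .$$

This gives the first part of (4). The second part holds because taking positive parts is nonexpansive.

Let $\phi(a)=G(x_k+ah)$. Since $q^Th=-w^T\dot z$,

$$\phi'(\alpha)=(u(\hat x)-w)^T\dot z=-\beta\delta^2-\mu^T(u_k-w)+\nu^T\dot z.\tag{5}$$

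This quantity is nonpositive, and it is zero if $\beta>0$. The two bounds on $\nu^T\dot z$ follow. The identities in (a) hold because $z$ is affine. Convexity and $\phi'(0)=-\delta^2$ give $\Delta\le\alpha\delta^2$. Hence $\nu^T\sigma=\alpha\nu^T\dot z\ge\beta\Delta$ when $\beta>0$.

By (5), $\|\nu\|^2\le\alpha\nu^T\dot z\le\alpha\beta\delta^2+\alpha\delta\|\mu\|$. Comparing $G$ with $Q_{S_k}$ at $\hat x$, we obtain

$$2(G_{k+1}-v)\le\beta^2\delta^2-\|\mu\|^2+\|\nu\|^2\le\beta\delta^2+\|\mu\|(\alpha\delta-\|\mu\|).$$

This proves (c). The right side is at most $(1-\frac34\alpha)\delta^2$, which completes (b). The inequality $\|u(\hat x)-w\|^2\ge\beta^2\delta^2+\|\nu\|^2$ completes (d). ■

## 3 Behavior of the Iterates

Let $\ell>n$ be an integer and $0<\eta\le1$. A run has the *$(\ell,\eta)$ progress property* if any $\ell$ consecutive steps decrease $G$ by more than $\eta\min\delta_k^2$. The minimum is taken over the Newton steps among them.

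### 3.1 Sequences of Short Steps

A single step may make arbitrarily little progress. We show that this cannot go on for long.

**Lemma 3:** *Under a memoryless rule, every run has the progress property with some $\ell=(2nN)^{O(r^2)}$ and $\eta=(10^4\ell^2n^2)^{-2}$.*

*Proof:* Put

$$H=nN^2(nN+1)(n+N+2)^{2r+2},\qquad \ell=N(2H+1)^r .$$

Suppose that $\ell$ consecutive steps violate the property. Multiplying $G$ by a positive constant, we may assume $\min\delta_k=1$. Then $\sum\Delta_k\le\eta$, and $\sum\alpha_k\le3\eta$ by Lemma 2(b). In particular, the product of all the $\beta_k$ is at least $3/4$.

For each consistent set $S$ used in these steps, let $\delta_S$ be the least $\delta_k$ with $S_k=S$. By Lemma 1, $\delta_k^2\le2\delta_S^2$ whenever $S_k=S$.

*Step 1: the size of new violations.* For consistent $S$ put $\omega_{S,i}=\delta_S^2/z_i(p_S)$. For inconsistent $S$, scale its direction so that $q^Th=-1$ and put $\omega_{S,i}=1/\dot z_i$. Only positive denominators are used. This defines at most $nN$ numbers.

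We claim that every step $j$ satisfies, with $\omega=\omega_{S_j,i}$,

$$\nu_{j,i}\le\min\{2\omega,\ 3\Delta_j/\omega\}\quad\text{whenever }\nu_{j,i}>0,\tag{6}$$

$$\nu_{j,i}\ge\frac{\omega}{2n}\quad\text{and}\quad\sigma_{j,i}\ge\frac{\Delta_j}{2\omega}\quad\text{for at least one }i.\tag{7}$$

For a Newton step, Lemma 2(a) gives $\nu_iz_i(p)\le\delta^2$ and $\nu_i\le\alpha z_i(p)$. With Lemma 2(b), this proves (6). By Lemma 2(d), some $i$ has $\nu_i\dot z_i\ge\beta\delta^2/n$. For this index $z_i(p)\le\dot z_i\le z_i(p)/\beta$. Therefore $\nu_i\ge\beta^2\omega/n$ and $\sigma_i\ge\alpha z_i(p)\ge\Delta/(2\omega)$, which proves (7).

For a null step of length $a$, the line search gives $\nu^T\dot z=1$, and $\sigma_i=a\dot z_i$ on the support of $\nu$. By (2), $a=\nu^T\sigma\in[\Delta,2\Delta]$. Both claims follow.

*Step 2: a test vector.* Take any two of the $\ell+1$ iterates, with indices $k<k'$. Among the steps in $[k,k')$, let $j$ have the largest decrease $\Delta$. Let $\bar\nu$ be the largest entry of any $\nu_l$ in this range. By (4) and (2),

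$$Y:=\sum_{k\le l<k'}\|u_{l+1}-u_l\|\le\ell(3\Delta+n\bar\nu),\qquad Y\le\ell\sqrt{2\eta}\le1 .$$

Put $\hat\sigma=\sigma_j/\Delta$. For every consistent $T$ used in $[k,k')$, (3) gives

$$-w_T^T\hat\sigma\le15\ell n\,\delta_T(1+\bar\nu/\Delta).$$

Let $\omega$ be the number that (6) associates with $\bar\nu$, and define

$$\theta=\begin{cases}45\ell n/\sqrt\eta&\text{if }\omega\le\Delta/\sqrt\eta,\\ 45\ell n(1+1/\omega)&\text{otherwise.}\end{cases}$$

As $k$ and $k'$ vary, $\theta$ takes at most $nN+1$ values. In both cases $\theta\Delta\le90\ell n\sqrt\eta$. By (6), the vector $\sigma=\hat\sigma$ satisfies

$$\sigma\ge0,\qquad -w_T^T\sigma\le\theta\delta_T\quad\text{for all consistent }T\text{ used in }[k,k').\tag{8}$$

Now let $\sigma\in\mathbb R^n$ be any solution of (8). Over $[k,k')$ we have $\sum\alpha_l\theta\delta_l\le3\ell\theta\Delta<1/(32n)$. Iterating (4) therefore gives, for $k\le a\le k'$,

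$$\sigma^Tu_a>\frac12\Bigl(\sigma^Tu_k+\sum_{k\le l<a}\sigma^T\nu_l\Bigr)-\frac1{32n}.\tag{9}$$

Since $\hat\sigma^Tu_j=0$, the choice $a=j$ shows that $\hat\sigma^Tu_k<1/(16n)$.

*Step 3: a test vector from a short list.* Let $Z$ be the span of $f$ and the columns of $B$. The vector $\hat\sigma$ lies in

$$V=(I-\Theta_{S_j})Z+\Theta_{S_{j+1}\setminus S_j}Z,\qquad \dim V\le2r+2 .$$

Choose $i$ by (7). Consider the polyhedron of all $\sigma\in V$ that satisfy (8) and $\sigma_i\ge1/(2\omega_{S_j,i})$. It is pointed and contains $\hat\sigma$. The function $\sigma^Tu_k$ is nonnegative on it, and so is minimized at a vertex $\sigma$. This vertex has $\sigma^T\nu_j\ge1/(4n)$. By (9),

$$\sigma^Tu_k<\frac1{16n}<\sigma^Tu_{k'}.\tag{10}$$

The vertex is determined by $S_j$, $S_{j+1}$, $i$, $\theta$, and at most $2r+2$ tight inequalities from a list of at most $n+N+1$. So at most $H$ vertices arise from all pairs $k<k'$ together.

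By (10), the second blocks of the $\ell+1$ vectors $u_k$ have distinct sign vectors with respect to at most $H$ hyperplanes. They also lie in at most $N$ affine spaces of dimension at most $r$. Hence $\ell+1\le N(2H+1)^r=\ell$, a contradiction. ■

### 3.2 Gaps Between Scales

The progress property yields only geometric convergence. To obtain a finite bound we limit the number of scales at which the method can spend time.

Assume the $(\ell,\eta)$ progress property. For a step $k$ let $v^*$ be the largest $v_l$ over the Newton steps $l\ge k$. This is defined except for at most $n$ final steps, and it is nonincreasing in $k$. It divides the run into at most $N$ *phases* of constant $v^*$.

Fix a phase and discard its last step, if it has one. At both ends of each remaining step,

$$\gamma_k=\sqrt{2(G_k-v^*)}>0 .$$

Newton steps satisfy $\delta_k\ge\gamma_k$.

A *block* consists of $\ell$ consecutive steps of the phase. It divides $\gamma^2$ by more than $1+2\eta$. Since $(1-2\eta/3)(1+2\eta)\ge1$, every block contains a *large* step, meaning one with

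$$\Delta_k>\eta\gamma_k^2/(3\ell).$$

A *window* consists of $N+3$ consecutive blocks, hence of $J=(N+3)\ell$ steps.

Put $e=1$ for a memoryless rule and $e=2$ for the minimum norm rule. Let $\mathcal W$ be the set of positive numbers among

$$\sqrt{2|v^*-v_T|},\qquad \|w_T-w_{T'}\|,\qquad \|w_T^-\|,\qquad |w_{T,i}|,$$

where $T,T'$ range over the consistent active sets. If $e=1$, include also the positive numbers $z_i(p_T)$. Then $|\mathcal W|=O(nN^2)$.

**Lemma 4:** *Let $K=K_0J^3/\eta$, where $K_0$ is a sufficiently large absolute constant. If $\gamma$ falls from $\gamma_+$ to $\gamma_-$ over a window, then $\mathcal W$ meets the interval $(\epsilon,R)$, where*

$$\epsilon=\frac{\gamma_-}{K}\Bigl(\frac{\gamma_-}{\gamma_+}\Bigr)^{e-1},\qquad R=K\gamma_+ .$$

*Proof:* Suppose not. Call a Newton step *near* if $2(v^*-v_k)\le\epsilon^2$. Call all other steps *far*.

A near step has $\delta_k\le\gamma_k+\epsilon$. A far Newton step has $\delta_k\ge R$, so Lemma 2(b) gives

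$$\alpha_k\delta_k\le3\Delta_k/R,\qquad \alpha_k\le2/K^2.\tag{11}$$

Every block contains a near step, since otherwise it would decrease $G$ by more than $\eta R^2>\gamma_+^2$.

By (2), $\|u_l-u_k\|\le\sqrt J\gamma_k$ for $k\le l$ in the window. For near steps $k,l$, the numbers $\|w_k^-\|$ and $\|w_k-w_l\|$ are therefore less than $R$. Hence they are at most $\epsilon$.

Fix $w^*=w_l$ for one near step $l$, and let $U_k=\|u_k-w^*\|$. Then $U_k<R$ throughout the window. If $i\notin S_k$ for some step $k$, then $|w_i^*|\le U_k$, and so $|w_i^*|\le\epsilon$.

*Step 1: a lower bound for $\beta_k$.* We claim that

$$\beta_k\ge\bigl(1-O(n/K)\bigr)(\gamma_{k+1}/\gamma_k)^e.\tag{12}$$

For far steps this follows from (11). For a near step we have $E\le\beta_k\gamma_k+2\epsilon$, and we use Lemma 2(c).

If $e=2$, then $\gamma_{k+1}^2\le\beta_k\gamma_k^2+5\epsilon\gamma_k$. Since $\epsilon\gamma_k\le\gamma_{k+1}^2/K$, (12) follows.

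If $e=1$, each positive $z_i(p_k)$ is at most $\epsilon$ or at least $R$. By Lemma 2(a), each entry of $\nu_k$ is then at most $\max\{\epsilon,2E/K\}$. Thus $\gamma_{k+1}\le(1+2n/K)E+n\epsilon$, and (12) follows again.

In particular, all $\beta_k$ in the window are positive, and

$$\beta_k\cdots\beta_l\ge\tfrac12(\gamma_{l+1}/\gamma_k)^e.\tag{13}$$

*Step 2: far steps in the middle $N+1$ blocks are not large.* Such a step belongs to a stretch $[a,a')$ of far steps for which steps $a-1$ and $a'$ are near. We have $U_a\ge\gamma_a-\epsilon$ by Lemma 2(d), and $U_{a'}\le\gamma_{a'}+2\epsilon$.

For a step $l$ of the stretch, ignore the indices outside $S_l$ and apply (4) and (11). This gives

$$U_{l+1}\ge U_l-n\epsilon-\alpha_l\delta_l\ge U_l-n\epsilon-\tfrac12(\gamma_l-\gamma_{l+1}).$$

Summation yields $\gamma_a-\gamma_{a'}=O(Jn\epsilon)$. Hence $\Delta_l=O(J^2/K)\gamma_l^2$, and step $l$ is not large.

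*Step 3: the active set of a large near step does not recur in the window.* Suppose that step $k$ is near and that $S_{k'}=S_k$ for some later step $k'$ in the window. Then $\sigma_k^Tu_{k'}=0$, whereas $\sigma_k^Tu_{k+1}\ge\beta_k\Delta_k$ by Lemma 2(d). Iterating (4) gives

$$\Delta_k\le\sum_{k<l<k'}\frac{\alpha_l(-w_l^T\sigma_k)}{\beta_k\cdots\beta_l}.\tag{14}$$

If $l$ is near, (1) gives

$$-w_l^T\sigma_k\le\tfrac12(\gamma_k+2\epsilon)^2-\tfrac12\gamma_k^2+\epsilon\|\nu_k\|=O(\epsilon\gamma_k).$$

By (13) and the choice of $\epsilon$, its term in (14) is at most $O(\gamma_k^2/K)$.

If $l$ is a far Newton step, (3) gives $-w_l^T\sigma_k\le O(J\delta_l\gamma_k)$. Moreover $\alpha_l\delta_l\le2\gamma_l^2/R$ and $\beta_k\cdots\beta_l\ge\frac14(\gamma_l/\gamma_k)^2$. Its term is at most $O(J\gamma_k^2/K)$.

Thus $\Delta_k=O(J^2/K)\gamma_k^2$, and step $k$ is not large.

By Step 2, the middle blocks contain $N+1$ large near steps. Two of them have the same active set, which contradicts Step 3. ■

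## 4 Uniformly Finite Convergence

### 4.1 One Minimization

**Theorem 1:** *Let $G$ be bounded below. Under a memoryless rule, for any real data and any starting point, the method finds a minimizer within*

$$(2nN)^{O(r^2)}\le\min\{2^{O(nr^2)},\ (2n)^{O(r^3)}\}$$

*steps.*

*Proof:* Take $\ell$ and $\eta$ from Lemma 3. Cut each phase into disjoint windows, leaving at most $J$ steps over. Assign to each window a number $\omega\in\mathcal W$ given by Lemma 4.

Fix $\omega$. Its windows all have $\gamma_+>\omega/K$. Each divides $\gamma^2$ by more than $1+2\eta$, so only $O(\eta^{-1}\log K)$ of them have $\gamma_+\le K^2\omega$. At most one has $\gamma_+>K^2\omega$, because every such window ends with $\gamma_-<K\omega$.

The run therefore has $O(nN^3J\eta^{-1}\log K)=\ell^{O(1)}$ steps. ■

**Corollary 1:** *If $A$ has full column rank and there are $d$ unknowns, Newton's method with exact line search minimizes $G$ in $(2n)^{O(d^3)}$ steps.*

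*Proof:* All $C_S$ are nonsingular, and $r\le d$. ■

This applies, for instance, to the support vector machine method of [6] when its linear systems are solved exactly.

**Theorem 2:** *Let $G$ be bounded below, and let its data and the starting point be rational, of total bit length $L\ge2$. Under the minimum norm rule the method takes at most $C\log L$ steps, where $C$ depends only on $A$ and $B$.*

*Proof:* Let $\chi=\|A^TA+B^TB\|\max_S\|C_S^\dagger\|$, where $\dagger$ denotes the pseudoinverse. A minimum norm direction lies in the range of $C_{S_k}$ and satisfies $h^TC_{S_k}h=\delta_k^2$. Hence $\|\dot z\|^2\le\chi\delta_k^2$. Since $\phi'(a)\le-\delta_k^2+a\|\dot z\|^2$, we get $\alpha_k\ge1/\chi$. By Lemma 2(b), the progress property holds with $\ell=n+1$ and $\eta=1/(4\chi)$.

We count windows as before, now with $e=2$. Only the windows with $\gamma_+>K^2\omega$ need a new argument. Each of them takes $\gamma/(K\omega)$ from a value above $2$ to less than the square root of that value. Cramer's rule gives $\gamma/\omega\le2^{L^{O(1)}}$. So there are $O(\log L)$ such windows for each $\omega$. ■

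### 4.2 The Penalty Algorithm

We recall the outer iteration of [11]. Given a minimizer $x_t$ with active set $S$, it solves $C_Sd=c$. It stops if $x_t+td$ is feasible and has zero duality gap with $y=(Ax_t-b)/t$. Otherwise it sets $t_{\rm next}=(1-\alpha^*)t$ with $0<\alpha^*<1$.

We need one property of the rules in [11, section 4.2]: if a nonconstant component of $x_t+\alpha td$ vanishes for some $\alpha\in(0,1)$, then $\alpha^*$ is at least the first such $\alpha$. If there is no such $\alpha$, any reduction will do, for example $t_{\rm next}=0.9t$.

Call $c$ *generic* if, for every $y$, the columns $a_i$ of $A$ with $a_i^Ty+c_i=0$ are linearly independent. For a given $A$ this excludes finitely many hyperplanes of cost vectors. It places no condition on $b$.

**Theorem 3:** *Let [P] have a finite optimal value. From any starting point and any initial $t>0$, the penalty algorithm stops within $2^{O(n^3)}$ iterations in each of the following cases.*

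*(a) The vector $c$ is generic and the algorithm is unchanged.*

*(b) The vector $c$ is arbitrary and two changes are made. The Newton point is the minimizer of $Q_S$ of least norm. Each computed minimizer of $F(\cdot,t)$ is replaced by one at which $C_S$ is nonsingular.*

A minimizer as in (b) exists by [11, Theorem 5], whose proof finds it with at most $n$ ratio tests.

*Proof:* If $S$ is consistent, some $y$ satisfies $a_i^Ty+c_i=0$ for all $i\notin S$. In case (a) these columns are independent, so $C_S=A^TA+\Theta_S$ is nonsingular. In both cases, then, the rule is memoryless and $C_S$ is nonsingular at every reduction of $t$. By Theorem 1 it remains to count the reductions.

For such an $S$ let $p_S(\tau)=C_S^{-1}(A^Tb-\tau c)$. Then $x_t+\alpha td=p_S((1-\alpha)t)$. Call $\tau$ a *kink* of $S$ if a nonconstant component of $p_S$ vanishes there. There are at most $n2^n$ kinks in all.

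Suppose that the current $S$ has no kink in $(0,t]$. Then $p=p_S(0)$ is nonpositive on $S$ and nonnegative elsewhere. For any feasible $x^*$, multiplying $C_Sp=A^Tb$ by $p-x^*$ gives

$$\|Ap-b\|^2+\|\Theta_Sp\|^2=p^T\Theta_Sx^*\le0 .$$

So $p$ is feasible and $\Theta_Sp=0$. Stationarity of $x_t$ now gives $c^Tp=-b^Ty$, and the algorithm stops.

Hence every reduction has a kink in $[t_{\rm next},t]$. A kink lies in at most two of these intervals, so there are at most $n2^{n+1}$ reductions. ■

## 5 The Minimum Norm Rule

**Theorem 4:** *There is a solvable rational program [P] with 14 equations and 24 variables that has the following property. For every $k\ge1$ there are a rational $t>0$ and a rational starting point, both of bit length $2^{O(k)}$, from which the minimum norm rule takes at least $k$ steps to minimize $F(\cdot,t)$. The starting points form a bounded set.*

Thus $k=\Omega(\log\log(1/t))$, and the order $\log L$ in Theorem 2 cannot be improved.

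The construction keeps all step lengths close to 1, so that three variables follow a cycle of the undamped Newton method and act as a clock. Such cycles are known [1, 3], and our sequence of active sets is modelled on an example in [3]. The clock controls the movement of three large violations through the remaining variables.

*Proof:* *The clock.* Superscripts of $\zeta$ and subscripts of $\tau$ are taken modulo 3. Put

$$D=\begin{pmatrix}\frac12&1&-\frac12\\-3&-7&2\end{pmatrix},\qquad c_0=(-38,-87,26)^T,$$

$$\zeta^0=(121,-50,1)^T,\qquad \zeta^1=(-1,-1,-11)^T,\qquad \zeta^2=(1,1,-1)^T .$$

Let $\Theta^j$ indicate the negative entries of $\zeta^j$. Direct multiplication gives

$$(D^TD+\Theta^j)\zeta^{j+1}=-c_0.\tag{15}$$

These matrices are nonsingular, since the kernel of $D$ is spanned by $(3,-1,1)^T$. Define the linear forms $\tau_0=-\zeta_3$, $\tau_1=\zeta_1$ and $\tau_2=-\zeta_2$. The form $\tau_j$ is negative at $\zeta^j$ and positive at the other two points.

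*The program.* Besides $\zeta\in\mathbb R^3$ there are three groups of variables, $j=0,1,2$. Group $j$ has one variable $g_j$ and three *cells* $P,T,P'$. Each cell is a pair $(\xi,\xi')$. The objective is $c_0^T\zeta$, and the equations are

$$D\zeta=0,\qquad \xi+\xi'=\kappa\tau(\zeta)\ \text{ for each cell},\qquad g_j+\xi_P+\xi_T+\xi_{P'}=1\ \text{ for each group}.$$

In group $j$, cell $T$ uses $\tau=\tau_j$, and cells $P,P'$ use $\tau=\tau_{j+1}$. The constant $\kappa>0$ is fixed below. The only feasible point has all $g_j=1$ and all other variables zero.

We divide all variables by $t$. This commutes with the iteration, replaces $t$ by 1, and changes the right side of the group equations to $1/t$.

*States.* A cell is *open* if $\xi,\xi'>0$, *closed* if $\xi,\xi'\le0$, and *held* if $\xi\le0<\xi'$. A held cell with $\xi=-\Gamma$ is said to carry the *load* $\Gamma$.

We maintain the following at iterate $l$. The signs of $\zeta$ are those of $\zeta^l$. The group equations hold, with $g_j>0$. Up to exchanging $P$ and $P'$, group $j$ is in stage $l-j$ modulo 3 of this table.

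| Stage | $P$ | $T$ | $P'$ |
|---|---|---|---|
| 0 | load $\Gamma_1$ | closed | held |
| 1 | load $\Gamma_3$ | open | closed |
| 2 | held | load $\Gamma_2$ | open |

Finally, the entries of $\zeta$, all sums $\xi+\xi'$, and all variables of the six cells without a listed load are bounded in absolute value by a constant $M$.

*The Newton point.* Fix $\zeta$ and minimize $Q_S$ over the other variables. Each $g_j$ is inactive, so the group equations are satisfied. A held cell gets $(0,\kappa\tau)$, and an open cell gets $\xi+\xi'=\kappa\tau$. Neither contributes to the value. A closed cell gets $\xi=\xi'=\kappa\tau/3$ and contributes $(\kappa\tau)^2/6$.

By (15), $S$ is consistent, and the clock part of the Newton point is $\zeta^{l+1}+O(\kappa^2)$. It depends only on $l$ modulo 3. Fix a rational $\kappa$ so small that it has the signs of $\zeta^{l+1}$. Choose $M\ge121$ to exceed, by at least 1, the absolute values of its entries and of the corresponding numbers $\kappa\tau$. Below, constants may depend on $\kappa$ and $M$.

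The only remaining freedom is the direction $(\xi,\xi',g_j)=(1,-1,-1)$ at each open cell. If the group of that cell has load $\Gamma$, the minimum norm direction satisfies

$$h_\xi-h_{\xi'}-h_g=0,\qquad h_\xi+h_{\xi'}=O(1),\qquad h_\xi+h_g=-\Gamma+O(1).$$

Therefore $h_\xi=-\Gamma/3+O(1)$.

*The line search.* Assume that $1/t>3M$ and that the five numbers

$$\Gamma_1/\Gamma_2,\qquad \Gamma_2/\Gamma_3,\qquad \Gamma_3,\qquad \Gamma_2^2/\Gamma_1,\qquad \Gamma_1^2/\Gamma_2^3\tag{16}$$

are at least a sufficiently large constant $M'>3M$. Between the iterate and the Newton point every $\xi$ is at most $M$, so each $g_j$ stays positive.

The identity (5) holds at any trial length $1-\beta\in[0,1]$. Its term in $\mu$ is $O(1)$. Apart from the variables $\xi$ of the two open cells, each newly violated variable has violation $O(1)$ and speed $O(\Gamma_1)$. For $0\le\beta\le1/2$ we obtain

$$\phi'(1-\beta)=-\beta(\Gamma_1^2+\Gamma_2^2+\Gamma_3^2)+\tfrac19(1-\beta)(\Gamma_2^2+\Gamma_3^2)+O(\Gamma_1).$$

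By (16), the exact line search has

$$\frac{\Gamma_2^2}{16\Gamma_1^2}<\beta<\frac{\Gamma_2^2}{4\Gamma_1^2}.$$

Thus $\beta\Gamma_1$ is large, while $\beta\Gamma_2$ and $\beta\Gamma_3$ are small. The clock advances, and the groups change as follows.

- In stage 0 the new clock has $\tau_j>0>\tau_{j+1}$. Cell $P$ retains the load $\beta\Gamma_1$, cell $T$ opens, and $P'$ closes.
- In stage 1 both forms are positive. Cell $P$ remains held but loses its load, $T$ receives a load of about $\Gamma_3/3$, and $P'$ opens.
- In stage 2 the new clock has $\tau_j<0<\tau_{j+1}$. Cell $P$ remains held, $T$ closes, and $P'$ receives a load of about $\Gamma_2/3$.

The bound $M$ persists, by convexity and because $\beta\Gamma_2$ and $\beta\Gamma_3$ are small. So the required state holds at iterate $l+1$. The new loads $(\Gamma_1,\Gamma_2,\Gamma_3)$ are each within a factor 16 of

$$(\Gamma_2,\ \Gamma_3,\ \Gamma_2^2/\Gamma_1).\tag{17}$$

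*The initial loads.* Let $\Phi_1=\Phi_2=1,\Phi_3,\dots$ be the Fibonacci numbers, and put $\Lambda=10\cdot3^k+\lceil\log_2M'\rceil$. Choose

$$\log_2(\Gamma_1,\Gamma_2,\Gamma_3)=\Lambda(\Phi_{k+4},\Phi_{k+3},\Phi_{k+2}),\qquad t=1/\Gamma_1 .$$

Start with $\zeta=\zeta^0$. Give the loaded cells the values $(-\Gamma,\Gamma)$, and the other held, closed and open cells the values $(0,1)$, $(0,0)$ and $(1,1)$. Determine the $g_j$ from the group equations.

We have $2\Phi_{a-1}-\Phi_a=\Phi_{a-3}$. By (17) and induction, after $l$ steps the binary logarithms of the loads are within $2(3^l-1)$ of $\Lambda(\Phi_a,\Phi_{a-1},\Phi_{a-2})$, where $a=k+4-l$. The logarithms of the numbers (16) are then within $10\cdot3^l$ of

$$\Lambda(\Phi_{a-2},\ \Phi_{a-3},\ \Phi_{a-2},\ \Phi_{a-3},\ \Phi_{a-4}).$$

For $l<k$ we have $a\ge5$, so all five numbers are at least $M'$ and the induction continues. Hence $k$ steps are taken.

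In the original variables the starting points are bounded, and the bit length is $O(\Lambda\Phi_{k+4})=2^{O(k)}$. ■

## 6 Conclusions

The penalty algorithm of [11] is uniformly finite for generic costs, but not for all costs. In the example, the minimum norm rule lets the current violations determine the next Newton point. Minimizing the norm of the Newton point, instead of the norm of the step, gives every minimization a bound that is independent of the data.

Three questions remain open:

- What are the best exponents in Theorem 1? We do not claim that ours are sharp.
- Can the behavior in Theorem 4 arise from the particular starting point used in the experiments of [11]? Our starting points are chosen adversarially.
- Is the second change in Theorem 3(b) necessary?
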